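\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prob}{Problem}
\newtheorem*{rem}{Remark}

\newcommand{\St}{\mathsf{St}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\avb}{\mathsf{avb}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\Obj}{\mathsf{Obj}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Los}{\mathsf{Los}}
\newcommand{\Susp}{\mathsf{Susp}}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\infi}{\mathit{inf}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\pnp}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\pnppar}{\mathsf{P}^{\mathsf{NP}}_{\parallel}}
\newcommand{\sigtwo}{\Sigma_2^p}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\swdp}{\mathsf{SWDP}}
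\newcommand{\podp}{\mathsf{PODP}}

\title{The Complexity of Relevant Equilibria in Concurrent Games:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problems of deciding whether a concurrent game, given by an explicit transition table, has a pure Nash equilibrium that has high social welfare or is Pareto optimal. Bhaduri stated complexity bounds for both problems and six types of $\omega$-regular objectives. We give a short proof of all these bounds but one, assuming no earlier result on equilibria. The exception is the $\pnp$ upper bound for Pareto optimality in reachability games. We show that this problem is $\sigtwo$-complete, so that bound is false unless the polynomial hierarchy collapses. Our proof also lowers the upper bound for Pareto optimality to $\np$ for safety and coB\"uchi objectives, and to $\pnppar$ for parity objectives.
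\end{abstract}

\section{Introduction}

Concurrent games on finite graphs model systems whose agents act simultaneously, each with a goal of her own. Such a game may have no pure Nash equilibrium (NE), or it may have several of very different quality. Bhaduri~\cite{B25} therefore studied two problems about \emph{relevant} equilibria. The Social Welfare Decision Problem ($\swdp$) asks for an NE with at least a given number of winners. The Pareto Optimal Decision Problem ($\podp$) asks for an NE whose set of winners is maximal under inclusion among all plays. The main result of~\cite{B25} is the classification in the left half of Table~\ref{tab}. We prove the following.

\begin{theorem}\label{main}
For concurrent games with explicit transition tables, and pure strategies that observe the states visited, $\swdp$ and $\podp$ have the complexities shown in the right half of Table~\ref{tab}.
\end{theorem}

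\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||l|l||l|l|}
\hline
 & \multicolumn{2}{c||}{\bf Stated in \cite{B25}} & \multicolumn{2}{c|}{\bf Proved here}\\
\hline
{\bf Objective} & $\swdp$ & $\podp$ & $\swdp$ & $\podp$\\
\hline
Reachability & $\np$-c & $\np$-h, in $\pnp$ & $\np$-c & $\sigtwo$-c\\
Safety & $\np$-c & $\np$-h, in $\pnp$ & $\np$-c & $\np$-c\\
B\"uchi & in $\p$ & in $\p$ & in $\p$ & in $\p$\\
coB\"uchi & $\np$-c & $\np$-h, in $\pnp$ & $\np$-c & $\np$-c\\
Parity & $\np$-h, in $\pnppar$ & in $\pnp$ & $\np$-h, in $\pnppar$ & $\np$-h, in $\pnppar$\\
Muller & $\pspace$-c & $\pspace$-c & $\pspace$-c & $\pspace$-c\\
\hline
\end{tabular}
\caption{Complexity of the two problems (c: complete, h: hard).}
\label{tab}
\end{table}

The theorem implies every bound in the left half except one. It shows that $\podp$ for reachability belongs to $\pnp$ only if the polynomial hierarchy collapses to $\pnp$. The procedure given for this case in~\cite{B25} compares numbers of winners, whereas the problem compares sets. We recover the $\pnp$ bound for the version that compares numbers in Section~\ref{reach}.

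The upper bounds in~\cite{B25} adapt or call the algorithms of Bouyer et al.~\cite[Sections~4 and~5]{BBMU15}, a different one for each objective. These rest on a two-player \emph{suspect game} whose winning condition depends on the candidate equilibrium. We remove that dependence by starting the game only after a deviation, with only losing agents as suspects. One game is then solved in advance, and its winning region is a table of polynomial size. Being an NE outcome becomes a condition on the edges of a path in the original graph, checked by lookups in this table. A single three-step procedure gives the upper bounds for five of the six objectives, and an edge-deletion loop gives them for B\"uchi objectives. The only results we import are classical facts about zero-sum games, graphs and Boolean formulas.

\subsection{Related Work}

The arena of the suspect game, its polynomial size and the sufficiency of short lassos are due to Bouyer et al.~\cite{BBMU15}. So is the use of matching pennies to destroy unwanted equilibria in reductions. We prove the forms of these facts that we need.

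For turn-based games, Ummels~\cite{U08} characterised NE outcomes by the possibility of punishing each deviation. Lemma~\ref{char} is a concurrent version of this. Our B\"uchi algorithm refines strongly connected components, as do those in~\cite{U08,BBMU15}. Our safety reduction borrows from~\cite{U08} the device of literal agents who may leave a cycle.

Brihaye et al.~\cite{BBGT21} introduced relevant equilibria for turn-based reachability games. Their bounds for $\podp$ are $\np$-hardness and membership in $\sigtwo$. A remark in Section~\ref{reach} closes this gap for qualitative objectives.

Bruy\`ere, Raskin and Tamines~\cite{BRT22} test Pareto optimality for parity objectives through Streett conditions, and Lemma~\ref{pareto} uses their argument. Encodings of $\exists\forall$-formulas by Pareto domination appear in~\cite{BRT22,BGR24}, for verification against a Pareto-rational environment.

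\section{Preliminaries}

\subsection{Notation}

For an infinite word $\rho$, we write $\rho[k]$ for its letter at position $k\geq 0$ and $\rho[0,k]$ for the prefix ending there. The sets of letters that occur at least once and infinitely often are $\occ(\rho)$ and $\infi(\rho)$. SCC stands for strongly connected component.

\subsection{Concurrent Game Structures}

A \emph{concurrent game structure} has finite sets $\St$ of states and $\Agt$ of agents, and a finite non-empty set $\avb(s,i)$ of actions for each state $s$ and agent $i$. A \emph{move} at $s$ is a tuple $a\in\prod_i\avb(s,i)$. It leads to a state $\tr(s,a)$, and $(s,\tr(s,a))$ is called an \emph{edge}. As in~\cite{B25,BBMU15}, the function $\tr$ is given as a table with one row for each state and each move at that state.

\emph{Plays} are infinite paths and \emph{histories} are their non-empty finite prefixes. A \emph{strategy} of agent $i$ maps each history to an action available to $i$ at its last state. A \emph{profile} $\sigma$ consists of one strategy per agent, so it maps histories to moves. From each state it produces one play, its \emph{outcome}.

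An agent \emph{owns} a state if no other agent has a choice there. A \emph{sink} is a state whose only outgoing edge is a loop. At a \emph{pennies state}, two agents each choose a bit, and the play goes to one successor if the bits agree and to another if not. Either agent can thus switch the successor by changing only her own bit.

\subsection{Concurrent Games and Solution Concepts}

\paragraph{Omega-regular Games}
A \emph{game} adds an initial state $s_0$ and an objective $\Obj_i\subseteq\St^\omega$ for each agent $i$. The objectives all have the same type. They are specified by sets $F_i\subseteq\St$, by priority functions $\kappa_i:\St\to\mathbb N$, or by colourings $c_i$ of $\St$ with lists $\mathcal F_i$ of sets of colours. The conditions for $\rho\in\Obj_i$ are:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
Reachability: & $\occ(\rho)\cap F_i\neq\emptyset$ & Safety: & $\occ(\rho)\cap F_i=\emptyset$\\
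B\"uchi: & $\infi(\rho)\cap F_i\neq\emptyset$ & coB\"uchi: & $\infi(\rho)\cap F_i=\emptyset$\\
Parity: & $\min\kappa_i(\infi(\rho))$ is even & Muller: & $c_i(\infi(\rho))\in\mathcal F_i$.
\end{tabular}
\end{center}
The \emph{winners} of $\rho$ form the set $\Win(\rho)=\{i\mid\rho\in\Obj_i\}$, and its \emph{losers} form the complement $\Los(\rho)$.

We use the following classical facts. The first three concern finite two-player turn-based zero-sum games, which are determined for $\omega$-regular winning conditions~\cite{GTW02}.
\begin{enumerate}
\item[(F1)] Reachability and B\"uchi games can be solved in polynomial time~\cite{GTW02}. By adding a round-robin counter, so can games in which each of several given sets must be visited infinitely often.
\item[(F2)] A \emph{Rabin} condition asks that, for some pair $(A,B)$ in a given list, $A$ be visited infinitely often and $B$ finitely often. Deciding whether the player with this condition wins is in $\np$~\cite{EJ99}.
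\item[(F3)] Deciding the winner is $\pspace$-complete for Muller conditions, and also for Boolean formulas over atoms ``vertex $u$ is visited infinitely often''~\cite{HD05}.
\item[(F4)] A \emph{Streett} condition is the negation of a Rabin condition. Whether a graph has an infinite path from a given vertex that satisfies it can be decided in polynomial time~\cite{EL87}.
\end{enumerate}

\paragraph{Nash Equilibrium and Relevant Equilibria}
A profile is an \emph{NE} if no loser of its outcome from $s_0$ can become a winner by changing only her own strategy. That outcome is then an \emph{NE outcome}. The \emph{social welfare} of a play $\pi$ is $|\Win(\pi)|$. The play is \emph{Pareto optimal} if there is no play $\rho$ with $\Win(\rho)\supsetneq\Win(\pi)$. Here $\rho$ may range over all plays, as in~\cite{B25}, or over those from $s_0$, as in~\cite{BBGT21}. Our proofs hold under both conventions.

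\subsection{Rational Synthesis Problems}

\begin{prob}[$\swdp$]
Given a game and $v\in\mathbb N$, does some NE outcome have social welfare at least $v$?
\end{prob}

\begin{prob}[$\podp$]
Given a game, is some NE outcome Pareto optimal?
\end{prob}

\subsection{The Suspect Game}\label{suspect}

For a move $a$ at $s$ and a state $t$, the \emph{suspects} are the agents who can bring about $t$ while all others follow $a$:
\[
\Susp(s,a,t)=\{i\in\Agt\mid \tr(s,\langle a_{-i},b\rangle)=t\text{ for some }b\in\avb(s,i)\}.
\]
Here $\langle a_{-i},b\rangle$ is $a$ with the action of $i$ replaced by $b$. Call a play $\rho$ an \emph{$i$-deviation} from a profile $\sigma$ if $i\in\Susp(\rho[k],\sigma(\rho[0,k]),\rho[k+1])$ for all $k$. These are exactly the outcomes that $i$ can obtain while all others follow $\sigma$.

\begin{defn}
Let $P,L\subseteq\Agt$. A pair $(t,P)$ is \emph{punishable} if there is a profile $\tau$ such that each $i\in P$ loses every $i$-deviation from $\tau$ that starts at $t$. An edge $(s,s')$ is \emph{$L$-stable} if there is a move $a$ with $\tr(s,a)=s'$ such that $(t,L\cap\Susp(s,a,t))$ is punishable for every $t\neq s'$.
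\end{defn}

Both properties are preserved when $P$ or $L$ shrinks.

For a play $\pi$ let $L_k(\pi)=\Los(\pi)$, except that for safety objectives we omit the agents $i$ for which $\pi[0,k]$ has already visited $F_i$. For every $i\in\Los(\pi)$ and $\rho\in\St^\omega$,
\begin{equation}\label{shift}
\pi[0,k]\,\rho\in\Obj_i\quad\Longleftrightarrow\quad i\in L_k(\pi)\text{ and }\rho\in\Obj_i .
\end{equation}
For safety this is the definition. For reachability it holds because $\pi$ avoids $F_i$. The other four objectives ignore finite prefixes.

\begin{lem}\label{char}
A play $\pi$ from $s_0$ is an NE outcome if and only if, for every $k$, the edge $(\pi[k],\pi[k+1])$ is $L_k(\pi)$-stable.
\end{lem}

\begin{proof}
Let $\sigma$ be an NE with outcome $\pi$. Fix $k$ and $t\neq\pi[k+1]$, and put $h=\pi[0,k]$, $a=\sigma(h)$ and $P=L_k(\pi)\cap\Susp(\pi[k],a,t)$. We must show that $(t,P)$ is punishable. We may assume $P\neq\emptyset$, so that $ht$ is a history. Set $\tau(g)=\sigma(hg)$ for histories $g$ starting at $t$. If $i\in P$ and $\rho$ is an $i$-deviation from $\tau$ starting at $t$, then $h\rho$ is an $i$-deviation from $\sigma$. Hence $i$ loses $h\rho$, and by~\eqref{shift} she loses $\rho$.

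Conversely, let the moves $a_k$ and profiles $\tau_{k,t}$ witness stability. Set $\sigma(\pi[0,k])=a_k$, and set $\sigma(\pi[0,k]g)=\tau_{k,t}(g)$ whenever $g$ starts at a state $t\neq\pi[k+1]$. The outcome of $\sigma$ is $\pi$. Let $i\in\Los(\pi)$. Any $i$-deviation from $\sigma$ that starts at $s_0$ and differs from $\pi$ has the form $\pi[0,k]\rho$ with $t=\rho[0]\neq\pi[k+1]$. Then $i\in\Susp(\pi[k],a_k,t)$, and $\rho$ is an $i$-deviation from $\tau_{k,t}$. So either $i\notin L_k(\pi)$ or $i$ loses $\rho$. By~\eqref{shift} she loses $\pi[0,k]\rho$.
\end{proof}

Call a set of agents \emph{small} if there is a state at which each of its members has at least two actions. A state where $d$ agents have a choice occupies at least $2^d$ rows of the transition table, so the small sets can be listed in polynomial time. If $t\neq\tr(s,a)$, then every subset of $\Susp(s,a,t)$ is small. Therefore, for any $L$, we can test $L$-stability in polynomial time from the table
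\[
T=\{(t,P)\mid P\text{ is small and }(t,P)\text{ is punishable}\}.
\]

\begin{lem}\label{table}
The table $T$ can be computed in polynomial time for reachability, safety, B\"uchi and coB\"uchi objectives, and in polynomial space for Muller objectives. For parity objectives, non-membership in $T$ is in $\np$.
\end{lem}

\begin{proof}
Eve and Adam play on the positions $(s,P)$ with $P$ small. Eve chooses a move $a$ at $s$, Adam chooses a successor $t$ of $s$, and the next position is $(t,P\cap\Susp(s,a,t))$. This arena has polynomial size. The first components form a play $\rho$, and Adam wins if some winner of $\rho$ stays in the second component forever.

Given a strategy of Eve and a starting position, her past moves and the second components can be recomputed from the states visited. Her strategies therefore amount to profiles. An agent of the initial set stays forever exactly when $\rho$ is a deviation of that agent from Eve's profile. Hence $T$ is Eve's winning region.

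Call $(s,P)$ \emph{marked} if $s\in F_i$ for some $i\in P$. The second component only shrinks, so it is eventually constant. This gives the following descriptions of the game.
\begin{itemize}
\item \emph{Reachability.} Adam can win if and only if he can force a visit to a marked position. Indeed, once there, he keeps $P$ fixed by always choosing $t=\tr(s,a)$.
\item \emph{Safety.} On leaving $(s,P)$, also remove from $P$ the agents $i$ with $s\in F_i$. Then Eve wins if and only if the second component becomes empty.
\item \emph{B\"uchi.} Adam wins if and only if marked positions occur infinitely often.
\item \emph{coB\"uchi.} Eve wins if and only if, for each $i$, the set $\{(s,P)\mid i\notin P\text{ or }s\in F_i\}$ is visited infinitely often.
\item \emph{Parity.} Adam wins if and only if, for some $i$ and some even value $d$ of $\kappa_i$, positions with $i\in P$ and $\kappa_i(s)=d$ occur infinitely often and positions with $\kappa_i(s)<d$ finitely often. This is a Rabin condition.
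\item \emph{Muller.} Adam wins if and only if, for some $i$ and $D\in\mathcal F_i$, positions with $i\in P$ occur infinitely often and the $c_i$-colours seen infinitely often are exactly those in $D$. This is a Boolean formula of polynomial size.
\end{itemize}
Now apply (F1), (F2) and (F3).
\end{proof}

A \emph{short lasso} is a play $\alpha\beta^\omega$ with $|\alpha|,|\beta|\leq|\St|^2$.

\begin{lem}\label{lasso}
For every play $\pi$ there is a short lasso with the same first state and the same winners, which is an NE outcome if $\pi$ is.
\end{lem}

\begin{proof}
Label position $k$ of $\pi$ by the pair $(\pi[k],\{\pi[0],\dots,\pi[k]\})$. The second components form a chain, so there are at most $|\St|^2$ labels. Draw an arc from the label of each position to that of the next. The labels that occur infinitely often are the pairs $(s,\occ(\pi))$ with $s\in\infi(\pi)$, and they induce a strongly connected subgraph. Take a shortest path from the first label to this subgraph. Then repeat a closed walk of length at most $|\St|^2$ that stays in the subgraph and visits all of it.

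Each arc has the form $(s,X)\to(t,X\cup\{t\})$, so the resulting walk is the label sequence of a short lasso. This lasso has the same $\occ$ and $\infi$ as $\pi$, hence the same winners. Each of its steps has the same labels as a step of $\pi$, so it inherits the condition of Lemma~\ref{char}.
\end{proof}

\section{Relevant Equilibria for Omega-regular Concurrent Games}

By Lemmas~\ref{char} and~\ref{lasso}, the following procedure decides both problems for every objective.
\begin{enumerate}
\item Compute $T$.
\item Guess a short lasso $\pi=\alpha\beta^\omega$ from $s_0$ and check the condition of Lemma~\ref{char}.
\item Accept if $|\Win(\pi)|\geq v$ (for $\swdp$), or if $\pi$ is Pareto optimal (for $\podp$).
\end{enumerate}
The check in step~2 takes polynomial time: $L_k(\pi)$ can only shrink as $k$ grows, so it suffices to test the first $|\alpha\beta|$ edges. Step~3 is immediate for $\swdp$. The next lemma handles it for $\podp$.

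\begin{lem}\label{pareto}
Deciding whether a short lasso is Pareto optimal is in $\mathsf{coNP}$ for all six objectives. It is in $\p$ for safety, B\"uchi, coB\"uchi and parity objectives.
\end{lem}

\begin{proof}
A play $\pi$ fails to be Pareto optimal exactly when, for some $j\in\Los(\pi)$, some play is won by all agents of $W=\Win(\pi)\cup\{j\}$. By Lemma~\ref{lasso} that play can be guessed as a short lasso. For safety, we can instead delete $\bigcup_{i\in W}F_i$ and look for an infinite path. For parity, we need a path on which, for each $i\in W$ and each odd value $d$ of $\kappa_i$, if priority $d$ occurs infinitely often then so does a smaller one. This is a Streett condition, so (F4) applies. B\"uchi and coB\"uchi objectives are parity objectives with two priorities.
\end{proof}

We now prove Theorem~\ref{main} row by row.

\subsection{Reachability Games}\label{reach}

\paragraph{Social Welfare Problem}
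The reduction for this problem is the one in~\cite{B25}, which follows~\cite{BBMU15}.

\begin{lem}\label{reachsw}
For reachability objectives, $\swdp$ is $\np$-complete.
\end{lem}

\begin{proof}
Let $\varphi$ be a CNF formula with $m$ clauses. An agent with empty target, the \emph{chooser}, goes through the variables in order and visits one of two states $x$ and $\neg x$ for each variable $x$. The play then enters a sink. Each clause is an agent whose target consists of its literals. Every profile is an NE, so an NE with $m$ winners exists if and only if $\varphi$ is satisfiable. For the upper bound, the procedure runs in nondeterministic polynomial time by Lemma~\ref{table}.
\end{proof}

\paragraph{Pareto Optimal Decision Problem}
We extend the same game.

\begin{lem}\label{reachpo}
For reachability objectives, $\podp$ is $\sigtwo$-complete.
\end{lem}

\begin{proof}
Deciding the truth of $\exists\bar x\,\forall\bar y\,\neg\varphi(\bar x,\bar y)$, with $\varphi$ in CNF, is $\sigtwo$-complete~\cite{S76}. Take the game above, with the variables $\bar x$ first, and make three changes.
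\begin{itemize}
\item Add one agent for each literal over $\bar x$, whose target is the state of that literal.
\item After $\bar x$ has been assigned, allow the chooser to move to a new sink $\mathit{stop}$, which is added to the target of every clause.
\item Replace the old sink by a pennies state between two new agents $p$ and $q$. Its successors are sinks $u_p$ and $u_q$, and $F_p=\{u_p\}$, $F_q=\{u_q\}$.
\end{itemize}
No NE outcome visits the pennies state, since whichever of $p$ and $q$ loses would flip her bit. The remaining plays from $s_0$ are the plays $\pi_\nu$ that choose a valuation $\nu$ of $\bar x$ and stop. All of them are NE outcomes, because only the chooser has a choice along them and she can never win.

The winners of $\pi_\nu$ are the literals of $\nu$ and all the clauses. A play whose winners strictly include these must also choose $\nu$, so it cannot stop. It therefore chooses a valuation $\mu$ of $\bar y$ for which $\varphi(\nu,\mu)$ holds. Conversely, any such $\mu$ gives a play won by all winners of $\pi_\nu$ and by one of $p$ and $q$. Thus $\pi_\nu$ is Pareto optimal if and only if $\forall\bar y\,\neg\varphi(\nu,\bar y)$, which proves hardness.

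By Lemmas~\ref{table} and~\ref{pareto}, the procedure runs in $\np^{\np}=\sigtwo$.
\end{proof}

\begin{rem}[Counting winners]
Suppose we ask instead for an NE outcome whose \emph{number} of winners is largest among all plays. For each $v\leq|\Agt|$, ask whether some NE outcome has at least $v$ winners, and whether some play does. These are $\np$ questions by Lemmas~\ref{reachsw} and~\ref{lasso}, and their answers decide the problem. So this version is in $\pnppar\subseteq\pnp$.
\end{rem}

\begin{rem}[Turn-based games]
Lemma~\ref{reachpo} also holds when every state has an owner. Add an agent $r$, and replace the pennies state by one where the chooser passes control to $p$ or to $q$. Agent $p$ picks either a sink that is a target of $p$ alone, or a sink that is a target of $q$ and $r$ alone. Agent $q$ has the symmetric choice. A play ending in a sink of the second kind is not an NE outcome, and one ending in a sink of the first kind is not Pareto optimal. The rest of the proof is unchanged.
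\end{rem}

\subsection{Safety Games}

In the games used for $\np$-hardness in~\cite{B25}, every profile is an NE, so a Pareto optimal NE always exists. We use a game that has an NE only if the formula is satisfiable, and which serves for both problems.

\begin{lem}\label{safe}
For safety objectives, $\swdp$ and $\podp$ are $\np$-complete.
\end{lem}

\begin{proof}
Let $\varphi=C_1\wedge\dots\wedge C_m$ be a CNF formula with non-empty clauses. We may assume that $x\vee\neg x$ is a clause for every variable $x$. The agents are a chooser, the literals, and $p$ and $q$. The game starts at a state $C_1$. At state $C_j$ the chooser picks a literal $\ell$ of $C_j$ and moves to a state $(j,\ell)$, which is owned by the opposite literal $\neg\ell$. That agent either continues to $C_{j+1}$, where $C_{m+1}=C_1$, or exits to a pennies state between $p$ and $q$ whose successors are sinks $u_p$ and $u_q$. The set $F_\ell$ consists of all states $(j,\ell)$. Further, $F_p=\{u_q\}$, $F_q=\{u_p\}$, and the chooser's set is empty. We use only the following property of the objectives:
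\begin{equation}\label{sandwich}
\text{agent $i$ wins if $F_i$ is never visited, and loses if $F_i$ is visited infinitely often.}
\end{equation}
It implies that a play ending in a sink is lost by $p$ or $q$, and that any other play is lost by some literal of every clause.

Suppose a valuation satisfies $\varphi$. Let the chooser always pick a true literal, and let nobody exit. The losers are exactly the true literals. They own no state on the play, so it is an NE outcome. Every play is lost by $p$, by $q$, or by at least one literal of each variable, so this outcome is Pareto optimal.

Conversely, let $\pi$ be any NE outcome. It avoids the pennies state, since the loser there would flip her bit. So the literals that lose $\pi$ meet every clause. Suppose $\ell$ and $\neg\ell$ both lose. Then $\pi$ visits both $F_\ell$ and $F_{\neg\ell}$, say $F_\ell$ first. At that first visit, agent $\neg\ell$ can exit and win, a contradiction. Hence the losing literals form a satisfying valuation.

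Thus $\podp$, and $\swdp$ with $v=1$, are $\np$-hard. Both are in $\np$ by the procedure and Lemmas~\ref{table} and~\ref{pareto}.
\end{proof}

\subsection{B\"uchi Games}

Here the guess in step~2 can be replaced by a list of at most $|\St|$ candidates.

\begin{lem}
For B\"uchi objectives, $\swdp$ and $\podp$ are in $\p$.
\end{lem}

\begin{proof}
For $K\subseteq\St$ put $L(K)=\{i\mid F_i\cap K=\emptyset\}$. Call an edge \emph{$K$-usable} if, in the original graph, it is the last edge of a path from $s_0$ all of whose edges are $L(K)$-stable. By Lemma~\ref{table} this can be tested in polynomial time, and it remains true when $K$ grows. Starting with all edges, repeat the following for as long as possible:
\begin{quote}
Delete an edge that lies in no SCC of the current graph, or that lies in an SCC $K$ and is not $K$-usable.
\end{quote}

Let $K$ be an SCC of the final graph that contains an edge. Reach $K$ from $s_0$ along $L(K)$-stable edges, and then tour all of $K$ forever along surviving edges. This gives a short lasso $\pi_K$ with losers $L(K)$. It is an NE outcome by Lemma~\ref{char}.

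Now let $\pi$ be any NE outcome. The edges that it uses infinitely often strongly connect $\infi(\pi)$, and they are $\infi(\pi)$-usable by Lemma~\ref{char}. As long as they all survive, they lie in one SCC $K\supseteq\infi(\pi)$ and are $K$-usable. So none of them is ever deleted, and $\Win(\pi)\subseteq\Win(\pi_K)$ for one of the lassos $\pi_K$. If $\pi$ meets the threshold or is Pareto optimal, the same is true of $\pi_K$. It therefore suffices to run step~3 on each $\pi_K$, which takes polynomial time by Lemma~\ref{pareto}.
\end{proof}

\subsection{CoB\"uchi Games}

\begin{lem}\label{cobuchi}
For coB\"uchi objectives, $\swdp$ and $\podp$ are $\np$-complete.
\end{lem}

\begin{proof}
CoB\"uchi objectives also satisfy~\eqref{sandwich}, so the proof of Lemma~\ref{safe} applies word for word.
\end{proof}

\subsection{Parity Games}

Recall that $\pnppar\subseteq\pnp$ allows polynomial time and a single round of parallel queries to an $\np$ oracle. We merge step~1 with the other steps by a standard counting argument (see~\cite{H89}).

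\begin{lem}
For parity objectives, $\swdp$ and $\podp$ are $\np$-hard and in $\pnppar$.
\end{lem}

\begin{proof}
Hardness follows from Lemma~\ref{cobuchi}. Let $S$ be the set of all pairs $(t,P)$ with $P$ small. For every $n\leq|S|$, ask in parallel:
\begin{enumerate}
\item[(a)] Is there a set $U\subseteq S\setminus T$ of size $n$?
\item[(b)] Is there such a set $U$ for which steps~2 and~3 can accept with $S\setminus U$ in place of $T$?
\end{enumerate}
These are $\np$ questions by Lemmas~\ref{table} and~\ref{pareto}. For the largest $n$ with a positive answer to (a), the only choice is $U=S\setminus T$. So the answer to (b) for this $n$ decides the problem.
\end{proof}

\subsection{Muller Games}

\begin{lem}
For Muller objectives, $\swdp$ and $\podp$ are $\pspace$-complete.
\end{lem}

\begin{proof}
Take a turn-based zero-sum game between agents $1$ and $2$, with initial vertex $w$, in which agent~$1$ has a Muller objective. Add a new initial pennies state between the two agents, whose successors are $w$ and a new sink $z$. Agent~$1$ keeps her objective, with a fresh colour on the new states, so she loses at $z$. Agent~$2$ now wins exactly the plays that end in $z$, which is a Muller objective with two colours.

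Every NE outcome goes to $z$, since otherwise agent~$2$ would flip her bit. A profile going to $z$ is an NE exactly when agent~$1$ cannot win by flipping hers, that is, when the strategy of agent~$2$ from $w$ defeats every strategy of agent~$1$. So an NE exists if and only if agent~$2$ wins the zero-sum game. Its outcome has one winner, and it is Pareto optimal because no play has two. By (F3), determinacy and the closure of $\pspace$ under complement, $\podp$ and $\swdp$ with $v=1$ are $\pspace$-hard.

By Lemmas~\ref{table} and~\ref{pareto}, the procedure runs in polynomial space if we try all short lassos in turn.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Conclusion}

One table of punishable pairs reduces the search for relevant equilibria to a search for paths in the game graph. Requiring Pareto optimality raises our bounds only for reachability objectives, where the problem becomes $\sigtwo$-complete.

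Theorem~\ref{main} leaves a gap for parity objectives. For $\swdp$ it is closed by~\cite[Section~5.6]{BBMU15}, since the case $v=0$ is NE existence, which is shown there to be $\pnppar$-hard. We have not proved the matching lower bound for $\podp$. Our upper bounds use the explicit transition table to count the small sets, so succinctly represented games would need a different analysis.

\begin{thebibliography}{99}

\bibitem{B25}
P.~Bhaduri (2025): \emph{The complexity of pure strategy relevant equilibria in concurrent games}. In: GandALF 2025, EPTCS 428, pp.~62--75. arXiv:2505.07501.

\bibitem{BBMU15}
P.~Bouyer, R.~Brenguier, N.~Markey \& M.~Ummels (2015): \emph{Pure Nash equilibria in concurrent deterministic games}. Logical Methods in Computer Science 11(2:9).

\bibitem{BBGT21}
T.~Brihaye, V.~Bruy\`ere, A.~Goeminne \& N.~Thomasset (2021): \emph{On relevant equilibria in reachability games}. Journal of Computer and System Sciences 119, pp.~211--230. arXiv:1907.05481.

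\bibitem{BGR24}
V.~Bruy\`ere, C.~Grandmont \& J.-F.~Raskin (2024): \emph{As soon as possible but rationally}. In: CONCUR 2024. arXiv:2403.00399.

\bibitem{BRT22}
V.~Bruy\`ere, J.-F.~Raskin \& C.~Tamines (2022): \emph{Pareto-rational verification}. In: CONCUR 2022. arXiv:2202.13485.

\bibitem{EJ99}
E.~A.~Emerson \& C.~S.~Jutla (1999): \emph{The complexity of tree automata and logics of programs}. SIAM Journal on Computing 29(1), pp.~132--158.

\bibitem{EL87}
E.~A.~Emerson \& C.-L.~Lei (1987): \emph{Modalities for model checking: branching time logic strikes back}. Science of Computer Programming 8(3), pp.~275--306.

\bibitem{GTW02}
E.~Gr\"adel, W.~Thomas \& T.~Wilke, editors (2002): \emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer.

\bibitem{H89}
L.~A.~Hemachandra (1989): \emph{The strong exponential hierarchy collapses}. Journal of Computer and System Sciences 39(3), pp.~299--322.

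\bibitem{HD05}
P.~Hunter \& A.~Dawar (2005): \emph{Complexity bounds for regular games}. In: MFCS 2005, LNCS 3618, pp.~495--506.

\bibitem{S76}
L.~J.~Stockmeyer (1976): \emph{The polynomial-time hierarchy}. Theoretical Computer Science 3(1), pp.~1--22.

\bibitem{U08}
M.~Ummels (2008): \emph{The complexity of Nash equilibria in infinite multiplayer games}. In: FoSSaCS 2008, LNCS 4962, pp.~20--34.

\end{thebibliography}
\end{document}
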